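\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\VI}{\mathrm{I}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\nure}{\nu_n^{\mathrm{re}}}
\newcommand{\nuleaf}{\nu_n^{\mathrm{leaf}}}
\newcommand{\nustop}{\nu_n^{\mathrm{stop}}}
\newcommand{\nupath}{\nu_n^{\mathrm{path}}}

\title{The Price of Projection for\\ Distributional Random Forest Importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

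\begin{document}
\maketitle

\begin{abstract}
The Projected Distributional Random Forest removes one of the $p$ inputs from fitted trees without retraining. It has been stated to keep the convergence guarantee of a retrained forest, whose exponent is of order $1/p$. We show that its worst-case exponent is of order $1/(pm)$, where $m$ is the mean number of candidate variables per split. For honest regular trees grown greedily with the MMD criterion, and $p\ge m\ge 25$, we construct a fixed Lipschitz model with uniform inputs in which the bias is at least $s^{-50/(pm)}$ at all but a vanishing fraction of query points. Here $2s$ is the subsample size, and the bound holds whichever tree levels are used for prediction. Conversely, a suitably stopped projection has error $O(s^{-c/(pm)})$ when the conditional embeddings are Lipschitz, the input density is bounded above and below, and each variable is split with probability at least $\pi/p$. The constant $c$ does not depend on $p$ or $m$. For fixed $\pi$ and large $m$, the same gap affects the MMD-based importance, which is inconsistent if the projection is not stopped. Projecting a single path per tree restores an exponent of order $1/p$.
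\end{abstract}

\section{INTRODUCTION}

\paragraph{Context and Objectives.}
Distributional Random Forest (DRF) \citep{cevid} estimates the conditional law of an output, using trees whose splits maximize a Maximum Mean Discrepancy (MMD). Building on \citet{daveiga}, \citet{bnj} measure the importance of an input by the change in this law when the input is dropped. They give two estimates. The first relearns a forest for each dropped variable. The second reuses the initial trees: the query goes down both sides of every split on the dropped variable, and the prediction averages over the intersection of the cells that it reaches. This \emph{projection} avoids $p$ new fits. According to Proposition~5 of \citet{bnj}, it keeps the usual rate guarantee of honest forests \citep{wagerathey,cevid}, with an exponent of order $1/p$. Our objective is to find the exponent that projection can actually guarantee.

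Projected forests were introduced for the Sobol-MDA \citep{sobolmda}, and extended to Shapley effects \citep{shaff} and local explanations \citep{amoukou}. These works establish consistency. In the first two, the theory requires the number of leaves to be at most logarithmic in the subsample size. \citet{shaff} also point out that an intersection of leaves may hold no observation, and their algorithm stops at the last tree level where it still holds one. To our knowledge, the proposition of \citet{bnj} is the only published rate for projected forests, and no lower bound on the cost of stopping is available.

Existing lower bounds for trees and forests concern the fitted partition. Random split directions create elongated cells and suboptimal rates \citep{klusowski,zhang,bettinger}. Greedy splits can also fail, because of end cuts \citep{cattaneo} or of interactions without marginal effects \citep{tan}. The obstruction studied here is different. Both the initial and the relearned forest converge with an exponent of order at least $1/p$, and the loss appears only when cells are intersected.

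\paragraph{Motivating example.}
Let $X=(Z,W)$ be uniform on $[0,1]^{p-1}\times[0,1]$, where $W$ is the variable to be dropped. For $1\le l\le p-1$, set
\[
\rho_l(w)=\min\big\{|w-i/p| : 2\le i\le p-1,\ i\ne l\big\},\qquad \rho=\rho_1 .
\]
The output takes $p+3$ distinct values $y_0,\dots,y_{p+2}\in\R^d$. Given $X=(z,w)$, their probabilities are
\begin{equation}\label{eq:model}
\begin{aligned}
y_l &: \ \epsilon\,\rho_l(w)\,z^{(l)}\quad(1\le l\le p-1), &\qquad y_p &: \ w/2,\\
y_{p+1} &: \ \epsilon\,\rho(w), & y_{p+2} &: \ \epsilon^2\rho(w)\,(z^{(1)})^2,
\end{aligned}
\end{equation}
and $y_0$ gets the remaining mass. The constant $\epsilon>0$ is small and does not depend on the sample size.

The mechanism can be described informally as follows. Near $w=l/p$, the only retained variable with a sizeable effect is $Z^{(l)}$. The branch of the tree that covers this value therefore spends a fraction of order $m/p$ of its splits on $Z^{(l)}$, where $m$ is the mean number of candidate variables. Projection intersects all these branches. The projected cell shrinks quickly in $p-2$ directions at once, and runs out of data after about $(\log s)/m$ levels. But no branch specializes in $Z^{(1)}$, which gets a fraction of order $1/p$ of the splits. When the cell becomes empty, its side along $Z^{(1)}$ still has length $s^{-O(1/(pm))}$.

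\paragraph{Contributions.}
Section~\ref{sec:setting} defines the forests and a class of projected estimates that allows any stopping level. In Section~\ref{sec:theory}, we prove the lower bound suggested by the example for $m\ge25$. It applies to the greedy MMD splitting rule itself, with or without random Fourier features. We then prove an upper bound of the same order, and transfer both bounds to the importance measure. It follows that Proposition~5 and Theorem~2 of \citet{bnj} do not hold as stated, and that no stopping level recovers the stated rate when $m$ is large. Their results on relearning are not affected. Finally, we show that the loss disappears if a single path is projected. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Removal method & Upper bound & Lower bound in model \eqref{eq:model}\\
\midrule
Relearning & $s^{-c/p}+\sqrt{s/n}$ & \\
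Projection of the leaves & & inconsistent\\
Stopped projection & $s^{-c/(pm)}$ (threshold $\sqrt s$) & $s^{-50/(pm)}$ (any threshold)\\
Projection of one path & $s^{-c/p}$ (threshold $\sqrt s$) & \\
\bottomrule
\end{tabular}
\caption{Mean MMD error for the conditional law given $Z$, under the assumptions of Section~\ref{sec:theory}. The lower bounds are for greedy DRF with $m\ge25$.}
\label{tab}
\end{table}

\section{PROJECTED DRF IMPORTANCE}\label{sec:setting}

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\R^d$. The dropped variable is numbered last, so that $X=(Z,W)$ with $W=X^{(p)}$. Let $k$ be a kernel on $\R^d$ with reproducing kernel Hilbert space $\Hc$. A probability measure $Q$ is embedded as $\Phi(Q)=\int k(y,\cdot)\,Q(dy)$, and $\MMD_k(Q,Q')=\|\Phi(Q)-\Phi(Q')\|_{\Hc}$. All limits are taken as $n\to\infty$, with $p$ and the data distribution fixed.

\paragraph{Theoretical importance measure.}
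Set
\[
\mu(x)=\E[k(Y,\cdot)\mid X=x],\qquad \nu(z)=\E[k(Y,\cdot)\mid Z=z].
\]
For a possibly random function $g$ with values in $\Hc$, write $\|g\|_2^2=\int\|g(x)\|_{\Hc}^2\,\P_X(dx)$. The importance of $W$ defined by \citet{bnj} is
\[
\VI=\|\mu-\nu\|_2^2\,/\,V,\qquad V=\|\mu-\E[\mu(X)]\|_2^2,
\]
and we assume $V>0$ throughout.

\paragraph{Forest construction.}
Each tree receives $2s$ observations, drawn without replacement and divided at random into $s$ \emph{building points} and $s$ \emph{estimation points}. We use the forest assumptions of \citet{bnj}, in the following explicit form.
\begin{enumerate}[label=(\textbf{F\arabic*}),leftmargin=*,itemsep=0pt]
\item Predictions average the outputs of the estimation points, and splits do not use these outputs.
\item Given the subsample and the splits above a node, its split falls on each variable with probability at least $\pi/p$, where $\pi>0$.
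\item The tree does not depend on the order of the observations.
\item A node is split if and only if it holds at least $2\kappa$ estimation points. The cut is \emph{admissible}: each child gets at least $\kappa$ of these points, and at least a fraction $\alpha\in(0,0.2]$ of them.
\item $s=\lfloor n^\beta/2\rfloor$ for some $\beta\in(0,1)$.
\end{enumerate}
The parameter $m\in[1,p]$ enters through one more condition, which always holds with $m=p$.
\begin{enumerate}[label=(\textbf{M}),leftmargin=*]
\item The conditional probabilities in (F2) are at most $m/p$.
\end{enumerate}
As usual, forests are infinite: they average the tree output over all subsamples and over the tree randomization. We write $\mu_n$ for the forest fitted on $(X,Y)$. We write $\nure$ for a forest satisfying (F1)--(F5) relearned on $(Z,Y)$.

\paragraph{Greedy DRF.}
Our lower bound concerns the following splitting rule. Each node draws an integer \texttt{mtry} from a fixed law on $\{1,\dots,p\}$ with mean $m$, and then a uniformly random set of \texttt{mtry} candidate variables. It also draws a splitting kernel $\tilde k$ from a fixed law. Candidate sets and kernels are independent of each other, across nodes, and of the data. Among the admissible cuts along the candidates, the node selects one that maximizes
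\begin{equation}\label{eq:score}
D=\frac{\sqrt{n_Ln_R}}{n_L+n_R}\;\MMD_{\tilde k}(\hat P_L,\hat P_R).
\end{equation}
Here $n_L,n_R$ count the building points in the two children, and $\hat P_L,\hat P_R$ are the empirical laws of their outputs. We set $D=0$ if $n_Ln_R=0$, and break ties by a fixed rule.

We require that $\tilde k(y,y)\le1$, and that for each pair $y\neq y'$ we have $\MMD_{\tilde k}(\delta_y,\delta_{y'})>0$ almost surely. This covers the Gaussian kernel with a fixed bandwidth. It also covers its approximation by any fixed number of random Fourier features, as used by \citet{cevid}. A \emph{greedy DRF} is a forest with this rule that satisfies (F1) and (F3)--(F5). It satisfies (M), and it satisfies (F2) whenever $\P(\texttt{mtry}=1)\ge\pi$.

\paragraph{Projected estimates.}
Let $A_r(x)$ be the node of depth $r$ that contains $x$, or the leaf that contains $x$ if this leaf has smaller depth. The projected cell of $z$ at level $r$ is the box
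\[
C_r(z)=\bigcap_{w\in[0,1]}\operatorname{proj}A_r(z,w),
\]
where $\operatorname{proj}$ deletes the last coordinate. Let $S_r(z)$ be the set of estimation points $i$ with $Z_i\in C_r(z)$. These sets decrease with $r$, and are eventually equal to a set $S_\infty(z)$.

The estimate analyzed by \citet{bnj} averages $k(Y_i,\cdot)$ over $S_\infty(z)$ in each tree. We call it $\nuleaf$, and give an empty average the value $0$. To allow for remedies to empty cells, we call \emph{projected estimate} any forest whose trees return
\[
T(z)=\sum_{i=1}^s\lambda_i(z)\,k(Y_i,\cdot),\qquad \lambda_i(z)\ge0,\quad\sum_{i=1}^s\lambda_i(z)=1,
\]
where the sum runs over the estimation points. The weights may be any measurable function of the tree, the inputs of the subsample, and the sequence $(S_r(z))_{r\ge0}$. They may not depend on $z$ in any other way.

For instance, a tree may average over the deepest set $S_r(z)$ with at least $t$ elements. The threshold $t=1$ is the rule described by \citet{shaff}, and we write $\nustop$ for the threshold $t=\lceil\sqrt s\,\rceil$. Mixtures of several levels are also projected estimates.

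\paragraph{Variable importance estimate.}
Given an estimate $\nu_n$ of $\nu$ and an independent sample $X'_1,\dots,X'_n$, set
\[
\VI_n[\nu_n]=\frac{\sum_{i=1}^n\|\mu_n(X_i')-\nu_n(Z_i')\|_{\Hc}^2}{\sum_{i=1}^n\|\mu_n(X_i')-\bar\mu_n\|_{\Hc}^2},\qquad \bar\mu_n=\frac1n\sum_{i=1}^n\mu_n(X_i').
\]
For infinite forests, the two estimates of \citet{bnj} are $\VI_n[\nure]$ and $\VI_n[\nuleaf]$.

\section{THEORETICAL PROPERTIES}\label{sec:theory}

We keep the kernel and data assumptions of \citet{bnj}, with the kernel rescaled.
\begin{enumerate}[label=(\textbf{K\arabic*}),leftmargin=*,itemsep=0pt]
\item $k$ is continuous, and $k(y,y)\le1$ for all $y$.
\item $k$ is characteristic, that is, $\Phi$ is injective.
\end{enumerate}
\begin{enumerate}[label=(\textbf{D\arabic*}),leftmargin=*,itemsep=0pt]
\item $X$ has a density on $[0,1]^p$ with values in $[f_-,f_+]\subset(0,\infty)$.
\item $\mu$ is Lipschitz.
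\item $\nu$ is Lipschitz.
\end{enumerate}
Under (K1), model \eqref{eq:model} satisfies (D1)--(D3) with $f_-=f_+=1$. Under (K2), it also has $V>0$ and a nonconstant $\nu$. We will use the quantities
\[
a=\frac{\alpha f_-}{2f_+},\qquad c=\frac{\pi a}{10\log(1/a)},\qquad \delta_n=s^{-c/p}+\sqrt{s/n}.
\]
Note that $c$ depends on neither $p$ nor $m$. The proofs are in Appendix~\ref{app}.

\paragraph{Relearning benchmark.}
The first result is known, up to the value of $c$ \citep{wagerathey,cevid}. We include a short proof of the form that we need.

\begin{proposition}\label{prop:relearn}
Assume (F1)--(F5), (K1) and (D1)--(D3). Then $\|\mu_n-\mu\|_2$ and $\|\nure-\nu\|_2$ are $O_{\P}(\delta_n)$.
\end{proposition}

Any additional error made in removing the variable inflates the estimated importance.

\begin{proposition}\label{prop:expansion}
Under the same assumptions, let $\nu_n$ be a function of $z$ built from the training sample, with $\|\nu_n(z)\|_{\Hc}\le1$. Then
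\[
\VI_n[\nu_n]-\VI=\|\nu_n-\nu\|_2^2\,/\,V+O_{\P}(\delta_n).
\]
In particular, $\VI_n[\nure]-\VI=O_{\P}(\delta_n)$.
\end{proposition}

\paragraph{Lower bound for projected DRF.}
We can now state the main result.

\begin{theorem}\label{thm:lower}
Assume (K1)--(K2). Fix $p\ge25$, $\alpha$, and the law of the splitting kernel. There is $\epsilon>0$ such that, in model \eqref{eq:model}, every greedy DRF with $m\ge25$ has the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The projected leaves are empty with probability tending to one: $\sup_z\P(S_\infty(z)\ne\emptyset)\to0$.
\item For every projected estimate $\nu_n$,
\[
\vol\Big\{z\in[0,1]^{p-1}:\ \|\E[\nu_n(z)]-\nu(z)\|_{\Hc}\ge s^{-50/(pm)}\Big\}\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

The distribution does not depend on $n$, $m$ or $\beta$. Part (ii) bounds the bias, so it also holds for any finite number of trees. It concerns typical query points, and is not a boundary effect.

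Proposition~5 of \citet{bnj} states, under (F1)--(F5), a pointwise error $O_{\P}(n^{-\gamma})$ with
\[
\gamma=\frac12\min\Big(1-\beta,\ \beta\,\frac{\pi\log(1-\alpha)}{p\log\alpha}\Big).
\]
By part (i), $\nuleaf(z)$ tends to $0$ instead. The proof of that proposition identifies the mean of a projected tree with a conditional mean over its cell. This step needs a nonempty cell, and the leaf size guarantee in (F4) does not pass to intersections.

By part (ii), stopping does not recover the rate. Fix $\alpha$, $\beta$ and $\pi$, and take $m$ large enough that $50\beta/(pm)<\gamma$. Almost every $z$ belongs to infinitely many of the sets in (ii), and $\nu_n(z)-\E[\nu_n(z)]=O_{\P}(n^{-\gamma})$ by \eqref{eq:variance} below. Hence the error of any projected estimate fails to be $O_{\P}(n^{-\gamma})$ at almost every $z$.

\paragraph{Matching upper bound.}
The order $1/(pm)$ is attained, for fully grown trees and without any assumption on the splitting criterion.

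\begin{theorem}\label{thm:upper}
Assume (F1)--(F5), (M), (K1), (D1) and (D3). For a query $Z$ independent of the training sample,
\[
\E\big[\|\nustop(Z)-\nu(Z)\|_{\Hc}\big]=O\big(s^{-c/(pm)}\big).
\]
\end{theorem}

Consider a greedy DRF with $m\ge25$ and $\P(\texttt{mtry}=1)\ge\pi$. By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the best exponent of $s$ that a projected estimate can guarantee over Lipschitz models with uniform inputs lies between $c/(pm)$ and $50/(pm)$. For fixed $\alpha$ and $\pi$, it is of order $p^{-3/2}$ when $m\asymp\sqrt p$, and of order $p^{-2}$ when $m\asymp p$. In particular, for fixed $\pi<1$, the best exponent that follows from (F1)--(F5) alone is of order $p^{-2}$. The importance measure behaves in the same way.

\begin{corollary}\label{cor:importance}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Under (D2) and the assumptions of Theorem~\ref{thm:upper},
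\[
\VI_n[\nustop]-\VI=O_{\P}\big(s^{-c/(pm)}+\sqrt{s/n}\big).
\]
\item In the setting of Theorem~\ref{thm:lower}, assume that $\P(\texttt{mtry}=1)\ge\pi>0$. Then $\VI_n[\nuleaf]$ converges in probability to $\VI+\|\nu\|_2^2/V$, which is larger than $\VI$.
\item If, in addition to the assumptions of (ii), $m>100/c$ and $pm(1-\beta)\ge200$, then every projected estimate satisfies
\[
\P\Big(\VI_n[\nu_n]-\VI\ge\tfrac12\,s^{-100/(pm)}\Big)\longrightarrow1 .
\]
This error is polynomially larger than the error $O_{\P}(\delta_n)$ of relearning.
\end{enumerate}
\end{corollary}

\paragraph{Projection of a single path.}
The initial trees can be reused without this loss, provided that their cells are not intersected. Fix $w_0\in[0,1]$, and define $\nupath$ like $\nustop$, with $\operatorname{proj}A_r(z,w_0)$ in place of $C_r(z)$. The query then follows one path, and the prediction averages over a node whose constraints on $W$ have been deleted. Such regions appear as ``released'' regions in the variable priority method of \citet{lu}.

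\begin{proposition}\label{prop:path}
Assume (F1)--(F5), (K1) and (D1)--(D3). Then, whatever the value of $m$,
\[
\E\big[\|\nupath(Z)-\nu(Z)\|_{\Hc}\big]=O(s^{-c/p})\qquad\text{and}\qquad\VI_n[\nupath]-\VI=O_{\P}(\delta_n).
\]
\end{proposition}

\section{CONCLUSION}

For greedy DRF with $m\ge25$ and fixed $\alpha$ and $\pi$, the worst-case exponent of projection is of order $1/(pm)$. Relearning and single-path projection both guarantee an exponent of order $1/p$. The loss arises when different branches specialize in different variables, so that their intersection runs out of data before the remaining variables are resolved.

These results are asymptotic. The constant $c$ is small, so the separation from relearning is proved only for very large $m$, and we make no claim about its size in practice. The upper bound uses the threshold $\sqrt s$, and we do not know whether the threshold $1$ attains it. The lower bound does not cover methods that use the query in other ways, such as local linear corrections or query-dependent weights on the trees.

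\appendix
\section{Proofs}\label{app}

Throughout, $s$ is large enough. The letters $C$ and $c'$ denote positive constants that may change from line to line. They depend on neither $n$ nor the query point.

\subsection{Preliminaries}

A U-statistic of order $b$ on $n$ observations has variance at most $b/n$ times the variance of its kernel \citep{hoeffding}. Under (K1), $\Hc$ is separable, and we can apply this bound to each coordinate in an orthonormal basis. Each forest $g_n$ considered above is a U-statistic of order $2s$ whose kernel has norm at most one. Hence, at every query point,
\begin{equation}\label{eq:variance}
\E\big[\|g_n-\E[g_n]\|_{\Hc}^2\big]\le 2s/n .
\end{equation}

Following \citet{wagerwalther}, we handle data-dependent nodes by concentration over all boxes. Let $\Ec$ be the event that, in both halves of the subsample, the empirical frequency of every box $A\subset[0,1]^p$ is within $s^{-1/3}$ of its probability. In model \eqref{eq:model}, we require the same of all the sets $A\times\{y_i\}$. By the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{dgl}, a class of sets that selects at most $\mathcal N$ subsets of any $s$ points has uniform deviation larger than $v$ with probability at most $8\mathcal Ne^{-sv^2/32}$. For boxes, $\mathcal N\le(s+1)^{2p}$, so $\P(\Ec^c)=O(1/s)$.

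\begin{lemma}\label{lem:cuts}
Assume (F4) and (D1). On $\Ec$, every node of volume at least $s^{-1/10}$ is split, and each of its admissible cuts leaves at least a fraction $a$ of its volume on either side. If (F2) also holds and $a^r\ge s^{-1/10}$, then for every $x$,
\[
\E[\diam A_r(x)]\le p\,e^{-\pi ar/p}+O(1/s).
\]
\end{lemma}

\begin{proof}
Such a node $A$ has $\P_X(A)\ge f_-s^{-1/10}$, so it holds more than $2\kappa$ estimation points. A child of an admissible cut has probability at least
\[
\alpha\big(\P_X(A)-s^{-1/3}\big)-s^{-1/3}\ge\alpha\,\P_X(A)/2,
\]
and hence volume at least $a\vol(A)$. If $a^r\ge s^{-1/10}$, this applies by induction to all nodes of depth less than $r$. Given a subsample in $\Ec$, each step of the path to $x$ therefore multiplies any given side by at most $1-a$, with conditional probability at least $\pi/p$. The expected side at depth $r$ is at most $(1-\pi a/p)^r$. Summing over the sides gives the bound.
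\end{proof}

The next lemma bounds the resolution of a projected tree by the number of nodes that meet a plane. Counts of this kind are familiar from partial match queries \citep{flajolet}. Fix $l\le p-1$ and all coordinates other than $l$ and $p$. Let $N_r^{(l)}$ be the number of distinct nodes $A_r(x)$ as $x$ ranges over the resulting plane.

\begin{lemma}\label{lem:plane}
The range $[0,1]$ of $z^{(l)}$ can be divided into at most $N_r^{(l)}$ intervals, on each of which $z\mapsto(C_0(z),\dots,C_r(z))$ is constant. Under (M), $\E[N_r^{(l)}]\le e^{2mr/p}$.
\end{lemma}

\begin{proof}
Consider a split node that meets the plane. Both children meet the plane if the split is along $l$ or $p$, and exactly one does otherwise. So $N_r^{(l)}-1$ of these nodes are split along $l$ or $p$ at depths less than $r$. The thresholds of those split along $l$ define at most $N_r^{(l)}$ intervals. Two values of $z^{(l)}$ in the same interval follow the same path down to depth $r$, for every $w$. This proves the first statement. Under (M), the same count gives $\E[N^{(l)}_{i+1}]\le(1+2m/p)\,\E[N^{(l)}_i]$.
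\end{proof}

\subsection{Relearning benchmark}

\begin{proof}[Proof of Proposition~\ref{prop:relearn}]
By (F1), the mean of a tree output given the tree and the inputs is an average of values $\mu(X_i)$ over the leaf of $x$. Apply (D2) and Lemma~\ref{lem:cuts} with $r=\lfloor\log s/(10\log(1/a))\rfloor$. This bounds the bias of $\mu_n(x)$ by $Cs^{-c/p}$, uniformly in $x$. With \eqref{eq:variance}, we get $\E[\|\mu_n-\mu\|_2^2]=O(\delta_n^2)$. The density of $Z$ also takes values in $[f_-,f_+]$, so the same argument applies to $\nure$, using (D3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Condition on the training sample, and divide the numerator and the denominator of $\VI_n[\nu_n]$ by $n$. All functions involved are bounded. By Chebyshev's inequality, the two terms are therefore within $O_{\P}(n^{-1/2})$ of $\|\mu_n-\nu_n\|_2^2$ and of $\|\mu_n-\int\mu_n\,d\P_X\|_2^2$, respectively. Replacing $\mu_n$ by $\mu$ changes each of them by $O(\|\mu_n-\mu\|_2)=O_{\P}(\delta_n)$. Finally, $\nu(Z)=\E[\mu(X)\mid Z]$ and $\nu_n$ is a function of $z$, so
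\[
\|\mu-\nu_n\|_2^2=\|\mu-\nu\|_2^2+\|\nu_n-\nu\|_2^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We study the tree down to depth
\[
r=\Big\lceil\frac{2.2}{m}\log_2s\Big\rceil .
\]
Claim~\ref{cl:greedy} describes the greedy cuts. Claim~\ref{cl:empty} shows that projected cells are empty at depth $r$, and Claim~\ref{cl:count} shows that few cuts along variable $1$ have been made by then. We conclude by showing that averaging over trees cannot remove the resulting error.

\paragraph{Choice of constants.}
The inputs are uniform, so $a=\alpha/2$. For $0\le\zeta<1/10$, put
\[
b_\zeta=(\tfrac12-\zeta)^{-4/(p-2)}\Big[1+\frac4p\Big((\tfrac12-\zeta)^{-1}-1\Big)\Big].
\]
Since $p\ge25$, we have $\log_2b_0\le4/(p-2)+4/(p\log2)<11/p$. We can therefore fix $\zeta\in(0,1/10)$, depending only on $p$ and $\alpha$, such that
\begin{equation}\label{eq:zeta}
(\tfrac12-\zeta)\,a^{\zeta}\ge2^{-1.1},\qquad
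(\tfrac12+\zeta)^{1-p\zeta}\le2^{-0.995},\qquad
a^{-2\zeta}\,b_\zeta\le2^{11/p}.
\end{equation}

Draw the splitting kernels in advance, one for each position in the infinite binary tree. At a given position, let $\omega_i=\MMD_{\tilde k}(\delta_{y_i},\delta_{y_0})$ for $1\le i\le p$. Almost surely, $0<\omega_i\le2$. Call the position \emph{good} if $\min_i\omega_i\ge\omega$, and \emph{bad} otherwise. We choose $\omega\in(0,1]$ so small that a position is bad with probability at most $8^{-1/\zeta}$. Finally, set
\[
\epsilon=\frac{\omega\zeta^2}{10(p+1)} .
\]
Then the probabilities listed in \eqref{eq:model} sum to less than one.

Let $\Ec'$ be the event that $\Ec$ holds and that every path from the root has at most $\zeta r$ bad positions among its first $r$. A union bound over paths and over sets of positions gives
\[
\P(\Ec'^c)\le\P(\Ec^c)+2^r2^r8^{-r}\longrightarrow0 .
\]
This event depends only on the subsample and the kernels. Conditionally on these, the candidate sets are still independent and keep their original law.

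For a node $A=I_1\times\dots\times I_p$, let $\bar\rho_l$ be the mean of $\rho_l$ over $I_p$, and let $\bar\rho=\bar\rho_1$. Define
\[
g_l=\epsilon\,\bar\rho_l\,|I_l|\quad(l\le p-1),\qquad g_p=|I_p|/2 .
\]
The set where $\rho<|I_p|/(4p)$ has length at most $|I_p|/2$. Hence
\begin{equation}\label{eq:rho}
\bar\rho_l\ge\bar\rho\ge|I_p|/(8p),\qquad\text{and so}\qquad g_i\ge c'\vol(A)\ \text{ for all }i\le p .
\end{equation}
Let $D_i$ be the largest score \eqref{eq:score} of an admissible cut along variable $i$.

\begin{claim}\label{cl:greedy}
On $\Ec'$, all nodes of depth at most $r$ have volume at least $s^{-1/10}$. At every good node of depth less than $r$, and for every variable $i$,
\begin{equation}\label{eq:D}
\omega g_i/5\le D_i\le g_i ,
\end{equation}
and every best cut along $i$ has relative position in $[\frac12-\zeta,\frac12+\zeta]$.
\end{claim}

\begin{proof}
We use a perturbed form of the classical fact that a linear signal is best split at the midpoint \citep[see, e.g.,][]{ishwaran}. Take a good node of volume at least $s^{-1/10}$, and an admissible cut along $i$ at relative position $\theta$. By Lemma~\ref{lem:cuts}, $\theta\in[a,1-a]$. Let $P_L,P_R$ be the laws of $Y$ given that $X$ lies in the left or the right child. The means of $X^{(i)}$ over the two children differ by $|I_i|/2$, whatever the value of $\theta$. Thus
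\[
P_R-P_L=\tfrac12\,g_i\,(\delta_{y_i}-\delta_{y_0})+\Delta_i,\qquad\|\Delta_i\|_1\le4(p+1)\,\epsilon\,g_i .
\]
Indeed, $\Delta_i=0$ for $2\le i\le p-1$. For $i=1$, the remainder comes from $y_{p+2}$, and its norm is at most $4\epsilon^2\bar\rho|I_1|=4\epsilon g_1$. For $i=p$, it comes from $p+1$ probabilities that are $\epsilon$-Lipschitz in $w$, and its norm is at most $2(p+1)\epsilon|I_p|$.

On $\Ec$, the prefactor in \eqref{eq:score} is $(1+o(1))\sqrt{\theta(1-\theta)}$. Moreover,
\[
\|\hat P_L-P_L\|_1+\|\hat P_R-P_R\|_1=O(s^{-1/3+1/10})=o(g_i),
\]
by \eqref{eq:rho}. These estimates are uniform over nodes and cuts. Since $\tilde k(y,y)\le1$, the embedding of a signed measure has norm at most its $\ell^1$ norm. Consequently, the score of the cut is
\[
D=\tfrac12\sqrt{\theta(1-\theta)}\;\omega_i\,g_i\,(1+\xi),\qquad|\xi|\le8(p+1)\epsilon/\omega+o(1)\le\zeta^2 .
\]
The midpoint is admissible on $\Ec$, and $\omega\le\omega_i\le2$, so \eqref{eq:D} follows. If $|\theta-\frac12|>\zeta$, then $2\sqrt{\theta(1-\theta)}<1-2\zeta^2$. Since $(1-2\zeta^2)(1+\zeta^2)<1-\zeta^2$, such a cut scores less than the midpoint.

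It remains to bound the volumes, by induction on the depth. Suppose that all ancestors of a node of depth at most $r$ have volume at least $s^{-1/10}$. Each good ancestor passes on at least a fraction $\frac12-\zeta$ of its volume, and each bad one at least a fraction $a$. By \eqref{eq:zeta} and $m\ge25$, the node has volume at least
\[
(\tfrac12-\zeta)^ra^{\zeta r}\ge2^{-1.1r}\ge c's^{-0.0968}\ge s^{-1/10}.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:empty}
$\sup_z\P(S_r(z)\neq\emptyset)\to0$.
\end{claim}

\begin{proof}
Condition on a subsample and kernels in $\Ec'$. Fix $l\in\{2,\dots,p-1\}$, and follow the path to $(z,l/p)$. Consider a good node on this path, of depth less than $r$. For $i\notin\{l,p\}$, the function $\rho_i$ vanishes at $l/p\in I_p$, so $\bar\rho_i\le|I_p|$. By \eqref{eq:D},
\[
D_i\le\epsilon|I_p|<\omega|I_p|/10\le D_p .
\]
Thus any variable $i^*$ with the highest score belongs to $\{l,p\}$. Next, $\rho_l\ge1/(2p)$ within distance $1/(2p)$ of $l/p$, and these points make up at least a fraction $1/(2p)$ of $I_p$. So $\bar\rho_l\ge1/(4p^2)$, and
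\begin{equation}\label{eq:top}
|I_{i^*}|\ge g_{i^*}\ge D_{i^*}\ge D_l\ge c'|I_l| .
\end{equation}

At each node of the path, designate one variable with the highest score, before revealing the candidates. It is a candidate with conditional probability $m/p$, and in that case the split is along a variable with the highest score. The number of such steps among the first $r$ is binomial with parameters $r$ and $m/p$. Let $K$ be the number of those that occur at good nodes. With probability tending to one, uniformly in $z$,
\[
K\ge(m/p-2\zeta)\,r\ge(1-p\zeta)\,mr/p .
\]
One of the variables $l$ and $p$ is used in at least $K/2$ of these steps. Just before its last such use, its side is at most $(\frac12+\zeta)^{K/2-1}$. By \eqref{eq:top} and \eqref{eq:zeta}, the side of $A_r(z,l/p)$ along $l$ is then at most
\[
C(\tfrac12+\zeta)^{K/2}\le C\,2^{-0.995\,mr/(2p)}\le s^{-1.09/p}.
\]

We apply this to each $l$ and remove the conditioning. With probability tending to one, $C_r(z)$ is contained in the deterministic set
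\[
\big\{z':|z'^{(l)}-z^{(l)}|\le s^{-1.09/p}\ \text{ for }2\le l\le p-1\big\}.
\]
This set has volume $o(1/s)$, because $1.09\,(p-2)/p>1$ for $p\ge25$. The probability that it contains some $Z_i$ from the estimation half tends to zero.
\end{proof}

Since $S_\infty(z)\subset S_r(z)$, Claim~\ref{cl:empty} proves part (i).

\begin{claim}\label{cl:count}
For all $z^{(2)},\dots,z^{(p-1)}$, we have $\E\big[N_r^{(1)}\mathbf 1_{\Ec'}\big]\le C\,s^{24.2/(pm)}\log s$.
\end{claim}

\begin{proof}
Condition again on a subsample and kernels in $\Ec'$. Let $\ell_1(x)$ and $\ell_p(x)$ be the side lengths of $A_r(x)$ along $1$ and $p$. The nodes partition the plane into rectangles, so
\begin{equation}\label{eq:integral}
N_r^{(1)}=\int_0^1\!\!\int_0^1\frac{dz^{(1)}\,dw}{\ell_1(z,w)\,\ell_p(z,w)} .
\end{equation}
Fix $x=(z,w)$, and define
\[
\theta_j=\frac{\vol A_{j+1}(x)}{\vol A_j(x)},\qquad\eta_j=\big(\vol A_j(x)\big)^{2/(p-2)},\qquad c_0=\frac{\omega\epsilon}{10}.
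\]
Write $A_j(x)=I_1\times\dots\times I_p$. Call step $j$ \emph{exceptional} if it splits along $1$ while $|I_1|<c_0\eta_j$, or along $p$ while $|I_p|<c_0\eta_j\rho(w)$.

We first show that a step at a good node is exceptional with conditional probability at most $4/p$. Let $B$ be the set of $l\in\{2,\dots,p-1\}$ with $|I_l|\ge\eta_j$. Then $|B|\ge(p-2)/2$, since otherwise the volume would be less than $\eta_j^{(p-2)/2}$. By \eqref{eq:rho} and \eqref{eq:D},
\[
D_l\ge2c_0\,\bar\rho\,\eta_j>0\qquad\text{for all }l\in B .
\]
If $|I_1|<c_0\eta_j$, then $D_1\le c_0\bar\rho\eta_j$. If $|I_p|<c_0\eta_j\rho(w)$, then the bounds $\rho(w)\le\bar\rho+|I_p|$ and $c_0\le\frac12$ give $D_p\le|I_p|/2\le c_0\bar\rho\eta_j$. An exceptional split along $i\in\{1,p\}$ thus requires $i$ to be the only candidate in $B\cup\{i\}$. The $|B|+1$ events that a given element is the only candidate in this set are disjoint and equally likely. Each has probability at most $1/(|B|+1)\le2/p$, which gives the bound $4/p$.

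Next, consider the last split along $1$ before depth $r$ that is not exceptional. It leaves a side of length at least $ac_0\eta_r$, and all later splits along $1$ are exceptional. If there is no such split, we start from the initial length $1\ge ac_0\eta_r$. The same reasoning applies along $p$, with $ac_0\eta_r\rho(w)$. Since $\ell_p(x)\ge1/s$ by Claim~\ref{cl:greedy}, we may replace $\rho(w)$ by $\max(\rho(w),1/s)$ in the resulting bound. Let $e_j=1$ if step $j$ is exceptional, and $e_j=0$ otherwise. As $\eta_r^{2}=\prod_{j<r}\theta_j^{4/(p-2)}$, we obtain
\[
\frac1{\ell_1(x)\,\ell_p(x)}\le\frac{C}{\max(\rho(w),1/s)}\ \prod_{j<r}\theta_j^{-4/(p-2)-e_j}.
\]
The bad nodes contribute at most $a^{-2\zeta r}$ to the product. At a good node, $\theta_j\ge\frac12-\zeta$, so the conditional mean of the corresponding factor is at most $b_\zeta$. Since $b_\zeta\ge1$, successive conditioning and \eqref{eq:zeta} bound the mean of the product by
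\[
(a^{-2\zeta}b_\zeta)^r\le2^{11r/p}\le C\,s^{24.2/(pm)}.
\]
Finally, $\int_0^1dw/\max(\rho(w),1/s)=O(\log s)$, and \eqref{eq:integral} proves the claim.
\end{proof}

\begin{proof}[Proof of part (ii)]
For one tree of the projected estimate, define
\[
M(z)=\sum_i\lambda_i(z)\,\rho(W_i)\in[0,1],\qquad
U(z)=\frac1{M(z)}\sum_i\lambda_i(z)\,\rho(W_i)\,Z_i^{(1)},
\]
with $U(z)=0$ if $M(z)=0$. Let $h=s^{-24.5/(pm)}$ and $G(z)=\P(|U(z)-z^{(1)}|<h)$.

Fix $z^{(2)},\dots,z^{(p-1)}$, and consider one of the intervals given by Lemma~\ref{lem:plane} for $l=1$. The sets $S_0(z),\dots,S_r(z)$ are constant on it. If $S_r(z)$ is empty there, then so are all later sets, and $U$ is constant on the interval. In that case $|U(z)-z^{(1)}|<h$ holds on a subset of length at most $2h$. By Claims~\ref{cl:empty} and~\ref{cl:count},
\[
\int G(z)\,dz\le\P(\Ec'^c)+\sup_z\P(S_r(z)\ne\emptyset)+Ch\,s^{24.2/(pm)}\log s\longrightarrow0 .
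\]
Put $\rho_0=\int_0^1\rho(w)\,dw>0$. By Markov's inequality, $G(z)\le\rho_0/4$ outside a set of volume $o(1)$. Fix $z$ with $G(z)\le\rho_0/4$, and write $u=z^{(1)}$.

Let $P_z$ be the law of $Y$ given $Z=z$. The weights do not use the outputs of the estimation points, so
\[
\E[\nu_n(z)]=\Phi(Q_z),\qquad Q_z=\E\Big[\sum_i\lambda_i(z)\,\P_{Y\mid X=X_i}\Big].
\]
By (K2), $\Phi$ is injective on the finite-dimensional space of signed measures on $\{y_0,\dots,y_{p+2}\}$ with total mass zero. Therefore
\[
\|\E[\nu_n(z)]-\nu(z)\|_{\Hc}\ge c'\|Q_z-P_z\|_1 .
\]

We have $Q_z(y_{p+1})=\epsilon\,\E[M(z)]$ and $P_z(y_{p+1})=\epsilon\rho_0$. If $\E[M(z)]\le\rho_0/2$, it follows that $\|Q_z-P_z\|_1\ge\epsilon\rho_0/2$. Otherwise, consider the linear functional
\[
L(Q)=\epsilon^{-2}Q(y_{p+2})-2u\,\epsilon^{-1}Q(y_1)+u^2\epsilon^{-1}Q(y_{p+1}),
\]
whose coefficients are bounded uniformly in $u$. By \eqref{eq:model}, $L(\P_{Y\mid X=(z',w')})=\rho(w')(z'^{(1)}-u)^2$. This quantity is nonnegative, so the errors of different trees cannot cancel. We have $L(P_z)=0$, whereas Jensen's inequality and $M(z)\le1$ give
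\begin{align*}
L(Q_z)&=\E\Big[\sum_i\lambda_i(z)\,\rho(W_i)\,(Z_i^{(1)}-u)^2\Big]
\ge\E\big[M(z)\,(U(z)-u)^2\big]\\
&\ge h^2\big(\E[M(z)]-G(z)\big)\ge h^2\rho_0/4 .
\end{align*}
In both cases, the bias is at least $c'h^2=c's^{-49/(pm)}$. This exceeds $s^{-50/(pm)}$ for large $s$.
\end{proof}

\subsection{Upper bounds and importance}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Jensen's inequality, it is enough to treat one tree $T$.

We first bound the noise uniformly over cells. This is needed because the splits may depend on the values $W_i$ of the estimation points. Given $Z_1,\dots,Z_s$, the variables $k(Y_i,\cdot)$ are independent, with norm at most one and mean $\nu(Z_i)$. For a fixed set of $b\ge\sqrt s$ indices, consider the norm of the average of $k(Y_i,\cdot)-\nu(Z_i)$. It has mean at most $b^{-1/2}$, and it changes by at most $2/b$ when one output is changed. By the bounded differences inequality \citep[Theorem~9.2]{dgl}, it exceeds $b^{-1/2}+v$ with probability at most $e^{-bv^2/2}$. Take $v=s^{-1/6}$, and apply a union bound over the at most $(s+1)^{2p}$ sets selected by boxes. If $\tau$ is the level at which the tree stops, (D3) gives
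\begin{equation}\label{eq:decomp}
\E\big[\|T(Z)-\nu(Z)\|_{\Hc}\big]\le Cs^{-1/6}+C\,\E[\diam C_\tau(Z)] .
\end{equation}

Now put
\[
r=\Big\lfloor\frac{\log s}{10\,m\log(1/a)}\Big\rfloor,\qquad h=e^{-3mr/p}.
\]
The side of $C_r(z)$ along $l$ contains the interval of Lemma~\ref{lem:plane} in which $z^{(l)}$ lies. The intervals shorter than $h$ have total length at most $hN_r^{(l)}$. Integrating over the other coordinates, we get
\[
\P\big(C_r(Z)\text{ has a side shorter than }h\big)\le pf_+\,h\,e^{2mr/p}=pf_+\,e^{-mr/p}.
\]
If no side is shorter than $h$, then $\vol C_r(Z)\ge e^{-3mr}\ge s^{-1/7}$, since $a\le1/10$. On $\Ec$, this implies
\[
|S_r(Z)|\ge s\,(f_-s^{-1/7}-s^{-1/3})\ge\lceil\sqrt s\,\rceil .
\]
Hence $\tau\ge r$, and $\diam C_\tau(Z)\le\diam A_r(X)$. By Lemma~\ref{lem:cuts} and $m\ge1\ge\pi a$,
\[
\E[\diam C_\tau(Z)]\le C\big(e^{-\pi ar/p}+e^{-mr/p}+1/s\big)\le Cs^{-c/(pm)} .
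\]
Since $c<1/6$, the result follows from \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:importance}]
(i) The error of $\nustop$ has norm at most $2$, so Theorem~\ref{thm:upper} gives $\E[\|\nustop-\nu\|_2^2]=O(s^{-c/(pm)})$. We conclude with Proposition~\ref{prop:expansion}.

(ii) By Jensen's inequality and Theorem~\ref{thm:lower}(i), $\E[\|\nuleaf\|_2^2]\le\sup_z\P(S_\infty(z)\ne\emptyset)\to0$. Proposition~\ref{prop:expansion} gives the limit. It is larger than $\VI$ because $\nu$ is not constant.

(iii) The conditions on $m$ make $\delta_n$ polynomially smaller than $s^{-100/(pm)}$. By Theorem~\ref{thm:lower}(ii) and \eqref{eq:variance},
\[
\|\nu_n-\nu\|_2\ge\|\E[\nu_n]-\nu\|_2-O_{\P}\big(\sqrt{s/n}\big)\ge(1-o_{\P}(1))\,s^{-50/(pm)}.
\]
Since $V\le1$, Proposition~\ref{prop:expansion} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
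The noise bound behind \eqref{eq:decomp} is uniform over boxes, so \eqref{eq:decomp} also holds with $\operatorname{proj}A_\tau(Z,w_0)$ in place of $C_\tau(Z)$. Let $r=\lfloor\log s/(10\log(1/a))\rfloor$. On $\Ec$, the node $A_r(Z,w_0)$ has volume at least $s^{-1/10}$, and so it holds at least $\lceil\sqrt s\,\rceil$ estimation points. Thus $\tau\ge r$, and Lemma~\ref{lem:cuts} bounds the expected diameter by $Cs^{-c/p}$. This proves the first statement. The second follows from Proposition~\ref{prop:expansion}, as in Corollary~\ref{cor:importance}(i).
\end{proof}

\end{document}
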